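# Worst-case model bias of query-limited selection and alignment in "Einstein from noise"

Claude

*Autonomous unpublished manuscript*

**Abstract:** Noise images that are selected or aligned with the help of a reference average to a likeness of that reference. We determine the largest bias of this kind over a broad class of adaptive procedures. A pipeline examines $n$ Gaussian white-noise images with $p$ pixels through $T$ queries, each of which correlates the images with a template or forms a weighted sum of them. After unlimited computation, it chooses $m$ images, gives each one of $K$ poses, and averages them with equal weights. We assume that $m$ and $nK/m$ diverge, that $(m/p)\ln(nK/m)\to\gamma\in(0,\infty)$, that the poses are orthogonal maps which are nearly orthogonal in trace, and that $(T+K)K\ln(2K)=o(p)$. For every Lipschitz score, the worst-case value is asymptotically that of a Brownian motion steered with velocities in an explicit convex set, and $O(K)$ queries attain it to any fixed accuracy. Without alignment, or for a reference whose poses are nearly uncorrelated, the worst-case cross correlation is $\sqrt{1-e^{-2\alpha}}$, where $\alpha+\sinh\alpha=2\gamma$. We also treat symmetric references and procedures that use no reference. Without alignment, order $p$ queries are necessary and sufficient to exceed this correlation by a small fixed amount.

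**Key words and phrases:** Cryogenic electron microscopy; image alignment; model bias; post-selection inference; query complexity; stochastic control

## 1. Introduction

A structure in cryogenic electron microscopy (cryo-EM) is computed from a large stack of very noisy images. The images are compared with templates, aligned, sorted and averaged. The averages then serve as new templates, and often only a small part of the stack survives to the end. Every step can fit noise. In the best-known illustration, pure noise aligned to a portrait of Einstein reproduces the portrait (Stewart and Grigorieff, 2004; Henderson, 2013).

Wang, Yao, Chang and Tu (2021) quantified this effect for one round of selection. They averaged the $m$ out of $n$ noise images that correlate best with a reference, and showed that the correlation of the average with the reference is about $\sqrt{2\gamma/(1+2\gamma)}$, where $\gamma=(m/p)\ln(n/m)$. They proposed their results as a null benchmark. They left alignment open, and suggested through the example of a wheel that the shape of the reference should matter. Later work has analyzed alignment by cyclic shifts (Balanov, Huleihel and Bendory, 2024), the EM algorithm (Balanov, Huleihel and Bendory, 2025), particle picking (Balanov, Zabatani and Bendory, 2025) and Procrustes alignment (Yin and Ling, 2026).

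Each of these results concerns a prescribed procedure. An analyst, however, chooses the next step after seeing the last one, and a benchmark for one rule does not cover such choices. The question for validation is how convincing an average *any* such analysis can obtain from noise. Fan, Shao and Zhou (2018) asked the corresponding question for variable selection.

We answer it, under the conditions in the abstract, for procedures that reach the data through correlations and weighted sums and report an equally weighted average. They may revisit and discard images, depend discontinuously on the data, and compute without limit. We show that none does asymptotically better than building the average in a bounded number of batches without ever revising a choice. This reduces the problem to stochastic control. Solving the control problem gives the law $\alpha+\sinh\alpha=2\gamma$ and its counterpart for symmetric references. It also shows that rotations can greatly increase the worst-case bias towards a wheel, although no rotation improves the fit of any single image.

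The closest mathematical work lies outside cryo-EM. Fiedler, Jackson, Lacker and Niles-Weed (2026) identified the value of online vector balancing with that of a Brownian control problem with a bound on the drift at each time, and solved a quadratic version explicitly. They also describe concurrent work of Huang, Sellke and Sun on the offline problem. Control problems describe message-passing algorithms in Montanari and Zhou (2024). Sharp barriers are known for Lipschitz algorithms in spin glasses (Huang and Sellke, 2025) and for online algorithms that seek large submatrices (Bhamidi, Gamarnik and Gong, 2025), where the incremental method of Gamarnik and Li (2018) is optimal. Our access model is the matrix–vector query model, used for principal components by Simchowitz, El Alaoui and Recht (2018). The main new step here is to reorder the output of an arbitrary query procedure so that it looks like the output of a sequential one.

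Section 2 gives the model and the results. Section 3 evaluates the formulas, and Section 4 discusses their scope. All proofs are in the Appendix.

## 2. Statistical Model and Main Results

### 2.1 Notation, terminology, and model

The white-noise images $X_1,\dots,X_n$ are iid $N(0,I_p/p)$. Their lengths are close to one, and we do not normalize them further. The *poses* are fixed orthogonal $p\times p$ matrices $Q_1,\dots,Q_K$. The case $K=1$, $Q_1=I$ is selection without alignment, and the case $m=n$ is alignment without selection.

A *selection* $\sigma$ is a set of pairs $(i,a)\in[n]\times[K]$ in which no image index $i$ occurs twice. For $|\sigma|=m$, its scaled average is
$$
V=V(\sigma)=m^{-1/2}\sum_{(i,a)\in\sigma}Q_aX_i. \tag{1}
$$
For a fixed $\sigma$, this is again a white-noise image. Its cross correlation with a unit reference $r$ is $\rho=\langle r,V\rangle/\|V\|$.

A *pipeline with $T$ queries* makes at most $T$ requests, each of one of two kinds:

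- it submits $\theta\in\mathbb R^p$ and receives $(\langle X_i,\theta\rangle)_{i\le n}$;
- it submits $w\in\mathbb R^n$ and receives $\sum_iw_iX_i$.

It then outputs a selection of size $m$. The requests and the output are arbitrary measurable functions of the earlier answers and an independent random seed. Matching one template in all poses costs $K$ queries, as does forming an aligned average. Inspecting a single image costs one.

All limits are taken as $p\to\infty$, under two conditions.

**(C1)** $m\le n$, $m\to\infty$, $nK/m\to\infty$, and $\gamma_p=(m/p)\ln(nK/m)\to\gamma\in(0,\infty)$.

**(C2)** $K^2\ln(2K)=o(p)$, and the matrix $\Gamma=(\operatorname{tr}(Q_a^\top Q_{a'})/p)_{a,a'\le K}$ satisfies $\|\Gamma-I\|_{\rm op}\to0$.

Condition (C1) implies $m=o(p)$ and $p=o(nK)$. Condition (C2) is automatic for $K=1$. We have $\Gamma=I$ for distinct cyclic translations and for distinct rotations of a polar grid.

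### 2.2 The worst-case value of a general score

Put $N=\lfloor n/m\rfloor$ and $\kappa_p=\sqrt{2\gamma_p}$, and define
$$
\psi(\theta)=\sqrt m\;\mathrm E\max_{i\le N,\,a\le K}\langle Q_aX_i,\theta\rangle,\qquad
\mathcal B=\{b:\langle b,\theta\rangle\le\psi(\theta)\text{ for all }\theta\}. \tag{2}
$$
The function $\psi$ is sublinear, and $0\le\psi(\theta)\le\kappa_p\|\theta\|$. Thus $\mathcal B$ is a compact convex set with support function $\psi$. It contains $0$ and lies in the ball of radius $\kappa_p$.

This set describes the bias of a single matching step. The *$\theta$-rule* takes a group of $N$ images and returns the aligned image $Q_aX_i$ that attains the maximum in (2), with ties broken by index. Let $b(\theta)$ be $\sqrt m$ times its mean. Then $b(\theta)\in\mathcal B$ and $\langle b(\theta),\theta\rangle=\psi(\theta)$, so $\mathcal B$ is the closed convex hull of the vectors $b(\theta)$.

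Let $W$ be a Brownian motion with $W_t\sim N(0,tI_p/p)$. For a score $F:\mathbb R^p\to\mathbb R$, set
$$
\operatorname{val}(F)=\sup\;\mathrm E\,F\Big(W_1+\int_0^1b_t\,dt\Big), \tag{3}
$$
where the supremum is over progressively measurable controls with $b_t\in\mathcal B$ for all $t$.

**Theorem 1.** *Assume (C1) and (C2). For each $\varepsilon>0$ there are $c,C>0$, depending only on $\varepsilon$ and $\gamma$, with the following properties.*

*(i) For all large $p$, every 1-Lipschitz $F$ and every pipeline with $TK\ln(2K)\le cp$ satisfy*
$$
\mathrm P\{F(V)>\operatorname{val}(F)+\varepsilon\}\le e^{-cp}.
$$

*(ii) For every sequence of 1-Lipschitz scores $F=F_p$, there are pipelines with $T\le CK$ such that*
$$
\mathrm P\{F(V)<\operatorname{val}(F)-\varepsilon\}\to0.
$$

By (C2), the pipelines in (ii) belong to the class in (i) for large $p$. We say that a statistic of $V$ has *worst-case limit* $\ell$ if (i) and (ii) hold with the statistic in place of $F(V)$ and $\ell$ in place of $\operatorname{val}(F)$. Here the constants may also depend on the limiting parameters of the statistic.

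### 2.3 Cross correlation with a reference

Write $\kappa=\sqrt{2\gamma}$, and for $0\le\gamma_0\le\gamma$ write $\kappa_0=\sqrt{2\gamma_0}$. Given a measurable $\mu:[0,1]\to[0,\kappa_0]$, let $v_\mu\ge0$ solve
$$
v'=1-2\sqrt{(\kappa^2-\mu^2)v},\qquad v(0)=0. \tag{4}
$$
The solution is unique because the right side is nonincreasing in $v$. Define
$$
\lambda(\gamma_0,\gamma)=\sup_\mu\frac{\int_0^1\mu(t)\,dt}{\sqrt{v_\mu(1)}},\qquad
\rho_*(\gamma_0,\gamma)=\frac{\lambda}{\sqrt{1+\lambda^2}}. \tag{5}
$$
The next condition says that the reference has $K_0$ distinguishable poses.

**(C3)** The poses fall into $K_0$ classes of equal size. Uniformly in $a,a'$, the product $\langle Q_a^\top r,Q_{a'}^\top r\rangle$ is $1+o(1)$ within a class and $o(1)$ between classes. Moreover, $(m/p)\ln(nK_0/m)\to\gamma_0$.

For $K=1$, every reference satisfies (C3) with $\gamma_0=\gamma$. A wheel under rotations has $K_0=1$.

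**Theorem 2.** *Assume (C1) and (C2).*

*(i) Under (C3), the cross correlation $\rho$ has worst-case limit $\rho_*(\gamma_0,\gamma)$.*

*(ii) If $\alpha>0$ solves $\alpha+\sinh\alpha=2\gamma$, then*
$$
\rho_*(\gamma,\gamma)=\sqrt{1-e^{-2\alpha}}. \tag{6}
$$

*(iii) Without (C3), the upper bound in the definition of a worst-case limit holds with the value (6), uniformly over references.*

**Remark 1.** When $\gamma_0=\gamma$, the optimal control steers towards the fixed target $R_0r$, where $R_0=(1+e^\alpha)/\sqrt{8\gamma}$. The most biased template is therefore the difference between a multiple of the reference and the current partial sum.

**Remark 2.** Taking $\mu\equiv\kappa_0$ in (4), with $\gamma_0<\gamma$, gives $v\le1/\{4(\kappa^2-\kappa_0^2)\}$. Hence
$$
\lambda(\gamma_0,\gamma)\ge4\sqrt{\gamma_0(\gamma-\gamma_0)}.
$$
For a wheel, $\gamma_0$ comes from selection and $\gamma-\gamma_0$ from rotation. With no selection, the worst-case correlation is zero. For any fixed $\gamma_0>0$, it tends to one as $\gamma-\gamma_0$ grows. Selection creates the wheel, and rotation cancels the noise around it.

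**Remark 3.** The probability bound in (iii) is exponentially small. It therefore holds simultaneously for any $e^{o(p)}$ fixed references, whether or not they are orthogonal.

### 2.4 Bias without a reference

**Theorem 3.** *Assume (C1) and (C2). The norm $\|V\|$ has worst-case limit*
$$
R_*=z/\sqrt{8\gamma},\qquad\text{where } z>0 \text{ solves } z-\ln(1+z)=4\gamma .
$$
*If the output of any pipeline is afterwards split in two by independent fair coins, the cross correlation of the two half averages is $(\|V\|^2-1)/(\|V\|^2+1)+o_P(1)$.*

**Remark 4.** Suppose the observed images are $\phi_i+X_i$, with arbitrary fixed signals $\phi_i$. A pipeline for these images is also a pipeline for the $X_i$. Within the query budget of Theorem 1(i), the reported average therefore lies within $(R_*+\varepsilon)/\sqrt m$ of $m^{-1}\sum_{(i,a)\in\sigma}Q_a\phi_i$, with probability tending to one. This is a post-selection confidence ball that needs no further description of the analysis. The case $\phi_i=0$ shows that $R_*$ cannot be reduced.

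### 2.5 Necessity of the query bound

**Theorem 4.** *Assume (C1) and $K=1$. The largest cross correlation over all selections of size $m$ converges in probability to $\sqrt{1-e^{-2\gamma}}$.*

This exceeds (6), since $\sinh\alpha>\alpha$ forces $\alpha<\gamma$. It is attained with $p$ queries, which reveal the whole stack. For $K=1$, the condition $T\le cp$ in Theorem 1 is thus of the right order.

Theorem 4 is included as a benchmark. It is essentially the rate–distortion theorem for sparse regression codes, which Venkataramanan and Tatikonda (2017) proved when $n/m$ is a sufficiently large power of $m$. We give a short proof under (C1).

## 3. Numerical Values of the Limits

Table 1 compares the three laws for $K=1$. Its entries are evaluations of the limiting formulas, not simulations.

**Table 1:** Limiting values of $1-\rho^2$.

| $\gamma$ | 0.1 | 0.435 | 1 | 2 | 5 | $\gamma\to\infty$ |
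|---|---|---|---|---|---|---|
| One round of selection | 0.833 | 0.535 | 0.333 | 0.200 | 0.0909 | $\sim1/(2\gamma)$ |
| Worst pipeline, $T=o(p)$ | 0.819 | 0.425 | 0.156 | 0.0402 | 0.00463 | $\sim1/(16\gamma^2)$ |
| Exhaustive search | 0.819 | 0.419 | 0.135 | 0.0183 | 0.0000454 | $e^{-2\gamma}$ |

The value $\gamma=0.435$ corresponds to the example $n=2\times10^6$, $p=14400$, $m=800$ of Wang et al. (2021). There, adaptivity raises the limiting correlation from $0.682$ to $0.759$.

In Theorem 3, $(R_*^2-1)/(R_*^2+1)$ exceeds $0.143$ once $\gamma\ge0.026$. This is the level commonly applied, shell by shell, to half-map correlations (Rosenthal and Henderson, 2003). The statement concerns halves formed after selection and alignment, and does not apply to halves processed independently throughout.

## 4. Concluding Remarks

Within the query budget, the worst-case bias of an adaptive analysis is determined by the set $\mathcal B$ of biases of a single matching step. This holds for every Lipschitz score, and the geometry of the poses enters the answer only through $\mathcal B$.

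The results are first-order limits for Gaussian noise. Condition (C2) allows $K=p^{a}$ for $a<1/2$, but not a search over all $p$ translations. We have not shown that the query budget is sharp when $K$ grows. Theorem 1 restricts access to the data and not running time, so it does not cover procedures that compute nonlinear features of every image. Finally, equal weights in the reported average matter. With decreasing weights, successive matching to the residual approaches the rate–distortion limit (Venkataramanan, Sarkar and Tatikonda, 2014).

## A. Appendix

Section A.1 collects auxiliary lemmas, Section A.2 proves Theorem 1, and Section A.3 proves Theorems 2–4.

### A.1. Auxiliary lemmas

We use the following standard facts; see Boucheron, Lugosi and Massart (2013) and Vershynin (2018).

- **Concentration.** If $f$ is 1-Lipschitz and $Z$ is a standard Gaussian vector, then $\mathrm Ee^{t(f(Z)-\mathrm Ef(Z))}\le e^{t^2/2}$. Each tail at distance $t$ from the mean thus has probability at most $e^{-t^2/2}$.
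- **Means.** A $k\times l$ standard Gaussian matrix has mean operator norm at most $\sqrt k+\sqrt l$. The mean maximum of $M$ standard normal variables is at most $\sqrt{2\ln M}$, and is $\sqrt{2\ln M}-O(1)$ if they are independent.
- **Nets.** A subset of a ball of radius $R$ in a $d$-dimensional normed space contains a $\delta$-net of itself with at most $(1+2R/\delta)^d$ points.
- **Maurey's lemma.** A point in the convex hull of vectors of Euclidean norm at most $R$ is within $R/\sqrt M$ of an average of $M$ of them.
- **Comparison.** The mean maximum of a centered Gaussian vector $(Y_1,\dots,Y_M)$ is nondecreasing in the quantities $\mathrm E(Y_i-Y_j)^2$. Changing each of them by at most $\eta$ changes it by at most $\sqrt{\eta\ln M}$ (Chatterjee, 2005).

Fix an integer $J\ge3$. Define 1-Lipschitz functions by $F_J=F$ and
$$
F_j(x)=\max_{d\in\mathcal B/J}\mathrm EF_{j+1}(x+d+W_{1/J}),\qquad 0\le j<J. \tag{A.1}
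$$

**Lemma A1.** $F_0(0)\le\operatorname{val}(F)\le F_0(0)+\kappa_p/J$.

*Proof.* Piecewise constant feedback controls give the first inequality. For the second, take any control and put $d_0=0$ and $d_j=\int_{(j-1)/J}^{j/J}b_t\,dt\in\mathcal B/J$. By (A.1), $F_j(W_{j/J}+\sum_{l<j}d_l)$ is a supermartingale. Its final argument differs from the endpoint in (3) by $d_J$, and $\|d_J\|\le\kappa_p/J$. □

The next lemma says that a controller gains nothing when the noise is revealed more slowly, even if the delay depends on the direction.

**Lemma A2.** *Let $0=A_0\preceq A_1\preceq\dots\preceq A_J$ be fixed matrices with $A_j\preceq(j/J)I$, and let $(\mathcal G_j)$ be a filtration. Suppose that $\Delta_j\sim N(0,(A_j-A_{j-1})/p)$ is $\mathcal G_j$-measurable and independent of $\mathcal G_{j-1}$, and that $d_j\in\mathcal B/J$ is $\mathcal G_j$-measurable. Put $Y_j=\sum_{l=1}^j(d_{l-1}+\Delta_l)$. Then, for $t>0$,*
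$$
\mathrm P\Big\{F(Y_J)>\operatorname{val}(F)+\sqrt{\operatorname{tr}(I-A_J)/p}+t\Big\}\le e^{-pt^2/(2J)}.
$$

*Proof.* Let $\zeta_j\sim N(0,(jI/J-A_j)/p)$ and $\bar F_j(x)=\mathrm EF_j(x+\zeta_j)$. With independent summands, $\Delta_{j+1}+\zeta_{j+1}$ has the law of $\zeta_j+W_{1/J}$. Hence (A.1) gives
$$
\mathrm E\bar F_{j+1}(x+d+\Delta_{j+1})\le\bar F_j(x)\qquad(d\in\mathcal B/J).
$$
Since $\bar F_{j+1}$ is 1-Lipschitz, for $\eta>0$ we obtain
$$
\mathrm E\big[e^{\eta\{\bar F_{j+1}(Y_{j+1})-\bar F_j(Y_j)\}}\mid\mathcal G_j\big]\le e^{\eta^2/(2p)}.
$$
Iterate this bound and apply Markov's inequality with $\eta=pt/J$. The result follows because $\bar F_0(0)=F_0(0)\le\operatorname{val}(F)$ and $|\bar F_J-F|\le\mathrm E\|\zeta_J\|$. □

**Lemma A3.** *Apply the $\theta$-rule to $m'\le m$ disjoint groups of $N$ images. On an enlarged probability space, their contribution to $V$ equals*
$$
(m'/m)\,b(\theta)+\zeta+e,
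$$
*where $\zeta\sim N(0,m'I/(mp))$ and $\mathrm E\|e\|^2\to0$ uniformly in $\theta$.*

*Proof.* Let $P$ project onto the span of the vectors $Q_a^\top\theta$. The pair $(i^*,a^*)$ chosen from a group depends only on the $PX_i$. If $X'$ is an independent white-noise image, then $Q_{a^*}\{(I-P)X_{i^*}+PX'\}$ is a white-noise image. The chosen aligned image differs from it by $Q_{a^*}P(X_{i^*}-X')$.

This difference has mean $b(\theta)/\sqrt m$. Its second moment is $O((K+\ln N)/p)$, because $P$ has rank at most $K$. That bound tends to zero, since $\ln N/p\le\gamma_p/m$. Now sum over the independent groups and divide by $\sqrt m$. □

**Lemma A4.** *Assume (C1)–(C3). Let $0\le\mu\le\kappa_0$, $\chi=\sqrt{\kappa^2-\mu^2}$ and $\theta=\mu r+\chi W_1$. Then $\mathrm E\operatorname{dist}(\theta,\mathcal B)\to0$. For $\mu=0$, (C3) is not needed.*

*Proof.* Write $[a]$ for the class of $a$. By (C2), (C3), concentration of Gaussian linear and quadratic forms, and a union bound,
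$$
\langle Q_a^\top\theta,Q_{a'}^\top\theta\rangle=\mu^2\mathbf 1\{[a]=[a']\}+\chi^2\mathbf 1\{a=a'\}+o_P(1)
$$
uniformly in $a,a'$. Gaussian comparison then gives
$$
\psi(\theta)=\sqrt{m/p}\;\mathrm E\max_{i\le N,\,a\le K}(\mu\xi_{i,[a]}+\chi\xi'_{ia})+o_P(1),
$$
where all the $\xi$ and $\xi'$ are independent standard normal.

By comparison again, this mean is nonincreasing in $\mu$ when $\mu^2+\chi^2$ is fixed. At $\mu=\kappa_0$, first maximize $\xi_{i,[a]}$, and then maximize $\xi'_{ia}$ within the chosen image and class. After scaling, this gives $\kappa_0^2+(\kappa^2-\kappa_0^2)-o(1)$. Thus $\psi(\theta)\ge\kappa^2-o_P(1)$. For $\mu=0$ the same bound follows directly from independence.

Consequently,
$$
\|\theta-b(\theta)\|^2\le\|\theta\|^2-2\psi(\theta)+\kappa_p^2\le o_P(1).
$$
The bound $\operatorname{dist}(\theta,\mathcal B)\le\|\theta\|$ supplies uniform integrability. □

### A.2. Proof of Theorem 1

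Put $\delta=J^{-3}$ and $C_0=\kappa+2$. We choose $J$ in terms of $\varepsilon$ and $\gamma$, then $c$ sufficiently small, and then $p$ sufficiently large. For a selection $\tau$, let $\tau_a=\{i:(i,a)\in\tau\}$.

The idea of part (i) is as follows. To learn a fraction of the noise in its eventual output, a pipeline must already have confined that fraction of its eventual choices to a list of size $O(m)$. Such a list has too few subsets to be biased towards any later template. Those choices can therefore be treated as already made.

**Step 1: a Gaussian representation.** After the pipeline has chosen $\sigma$, let it also query the indicator vectors $\mathbf 1_{\sigma_a}$, and rename $T+K$ as $T$. For large $p$, we then have $TK\ln(2K)\le2cp$ and $K\le T\le\min(n,p)$.

By orthogonalizing and inserting unused queries, we may assume that there are $T$ rounds. Round $k$ submits a template $\theta_k$ and then a weight vector $u_k$. The matrices $\Theta=(\theta_1,\dots,\theta_T)$ and $U=(u_1,\dots,u_T)$ have orthonormal columns, and every $\mathbf 1_{\sigma_a}$ lies in the range of $U$. Let $P_k$ and $\Pi_k$ project onto the spans of the first $k$ columns of $\Theta$ and $U$.

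We use the usual conditioning argument, as in Bolthausen (2014). Given the answers so far, the block of the data matrix orthogonal to all earlier queries on both sides is still iid Gaussian. This follows by induction, since each query reveals one column or one row of that block. We may therefore generate all answers by replacing the matrix with rows $\sqrt pX_i^\top$ by
$$
\sum_{k\le T}(I-\Pi_{k-1})h_k\theta_k^\top+\sum_{k\le T}u_kg_k^\top(I-P_k). \tag{A.2}
$$
Here $h_k\in\mathbb R^n$ and $g_k\in\mathbb R^p$ are independent standard Gaussian vectors. The template $\theta_k$ is a function of the seed and $(h_l,g_l)_{l<k}$, and $u_k$ is a function of these and $h_k$. The law of $V$ is unchanged, because $V$ is determined by the seed and the answers.

Write $H=(h_1,\dots,h_T)$ and $G=(g_1,\dots,g_T)$. For $\beta=(\beta_a)_{a\le K}\in(\mathbb R^T)^K$, define
$$
|\beta|=\sum_a\|\beta_a\|,\qquad\Phi(\beta)=\sum_aQ_a\Theta\beta_a,
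$$
so that $\|\Phi(\beta)\|\le|\beta|$. For a selection $\tau$ and $k\le T$, set
$$
\beta^k(\tau)_{al}=(mp)^{-1/2}\,\mathbf 1\{l\le k\}\,\langle h_l,\mathbf 1_{\tau_a}\rangle .
$$

Let $\mathcal S$ be the set of $K$-tuples $s=(s_a)$ of mutually orthogonal vectors in $\mathbb R^T$ with $\sum_a\|s_a\|^2=1$. For $s\in\mathcal S$, put
$$
M_l=\sum_as_{al}Q_a,\qquad\Sigma_k=\sum_{l\le k}M_lM_l^\top,\qquad
\nu(s)=p^{-1/2}\sum_lM_lg_l=p^{-1/2}\sum_aQ_aGs_a.
$$
Orthogonality of the $s_a$ gives $\Sigma_T=I$.

The output defines a point of $\mathcal S$ by $s_a=m^{-1/2}U^\top\mathbf 1_{\sigma_a}$. For this $s$, (A.2) yields
$$
V=\nu(s)+\Phi(\beta^T(\sigma))-p^{-1/2}\sum_aQ_a\Theta Ls_a, \tag{A.3}
$$
where $L_{kl}=\langle h_k,u_l\rangle$ for $l<k$ and $L_{kl}=\langle\theta_k,g_l\rangle$ for $l\ge k$. Revealing $h_1,g_1,h_2,g_2,\dots$ in order shows that $L$ has iid standard normal entries.

**Step 2: uniform estimates.** For each $k\le T$, fix a $\delta$-net $\mathcal N_k$ of the Frobenius ball of radius $\sqrt{2/\delta}$ in $\mathbb R^{k\times K}$, with at most $(5\delta^{-3/2})^{KT}$ points. Let $U_k=(u_1,\dots,u_k)$. A *short list at time $k$* is a set
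$$
\{(i,a):(U_ky)_{ia}\ge\delta/\sqrt m\},\qquad y\in\mathcal N_k.
$$
It has at most $2m/\delta^3$ elements.

**Lemma A5.** *There is $c'=c'(J,\gamma)>0$ such that, for small $c$ and large $p$, the following hold with probability at least $1-e^{-c'p}$. In (b)–(d), $\tau$ ranges over all selections with $|\tau|\le m$.*

*(a) $\|G\|_{\rm op}\le2\sqrt p$, and $\sum_a\|Ls_a\|\le\delta\sqrt p$ for all $s\in\mathcal S$.*

*(b) $|\beta^T(\tau)|\le C_0$.*

*(c) If $\tau$ lies in a short list at time $k$, then $|\beta^T(\tau)-\beta^k(\tau)|\le\delta$.*

*(d) $\operatorname{dist}\big(\Phi(\beta^T(\tau)),(|\tau|/m)\mathcal B\big)\le\delta$.*

*Proof.* (a) The first bound follows from concentration. By Cauchy–Schwarz and orthogonality, $\sum_a\|Ls_a\|$ is at most the Euclidean norm of the $K$ largest singular values of $L$. This is a 1-Lipschitz function of $L$ with mean at most $2\sqrt{KT}$.

(b) For a fixed $\tau$, Cauchy–Schwarz gives
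$$
p\,|\beta^T(\tau)|^2\le\sum_{a:\tau_a\ne\emptyset}\|H^\top\mathbf 1_{\tau_a}\|^2/|\tau_a|.
$$
The sets $\tau_a$ are disjoint, so the right side is chi-squared with at most $KT$ degrees of freedom. Hence
$$
\mathrm P\{|\beta^T(\tau)|>\sqrt{KT/p}+t\}\le e^{-pt^2/2}. \tag{A.4}
$$
There are at most $(enK/m)^m=e^{p\gamma_p+m}$ selections. Take $t=\kappa+1$.

(c) The vectors $h_{k+1},\dots,h_T$ are independent of $U_k$. Conditionally on $U_k$, the bound (A.4) therefore holds for $\beta^T(\tau)-\beta^k(\tau)$. The number of choices of $k$, a short list, and a subset of it is at most
$$
T(5\delta^{-3/2})^{KT}\,2^{2m/\delta^3}\le e^{\delta^2p/16},
$$
because $c$ is small and $m=o(p)$. Take $t=\delta/2$.

(d) Fix $y\in(\mathbb R^T)^K$ with $\max_a\|y_a\|\le1$. Put $\xi_i=\max_a(Hy_a)_i$ and $e(y)=\mathrm E\max_{i\le N}\xi_i$. The $\xi_i$ are iid, and their maximum over $i\le N$ is 1-Lipschitz in $H$. Thus, for $t\ge2$,
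$$
N\,\mathrm P\{\xi_1>e(y)+t\}\le-\ln(1-e^{-t^2/2})\le2e^{-t^2/2}.
$$
Since $n\le2mN$, integration gives $\mathrm E\sum_{i\le n}(\xi_i-e(y)-2)_+\le m$.

It follows that $\max_{|S|\le m}\sum_{i\in S}(\xi_i-e(y))$ has mean at most $3m$. It is also $\sqrt m$-Lipschitz in $H$. Except with probability $e^{-\delta^2p/32}$, we therefore have, for all $\tau$,
$$
\sum_a\langle\beta^T(\tau)_a,y_a\rangle\le\frac{|\tau|}{m}\sqrt{\frac mp}\,e(y)+3\sqrt{\frac mp}+\frac\delta4. \tag{A.5}
$$
Both sides are $C_0$-Lipschitz in $y$ for the norm $\max_a\|y_a\|$. For the left side this is (b). For the right side it holds because $e$ is sublinear and $e(y)\le\sqrt{2\ln(NK)}\max_a\|y_a\|$. A union bound over a $\delta/(4C_0)$-net extends (A.5) to all such $y$, with its last two terms replaced by $\delta$.

For a unit vector $\theta$, now take $y_a=\Theta^\top Q_a^\top\theta$. The left side becomes $\langle\Phi(\beta^T(\tau)),\theta\rangle$. Since $\Theta^\top$ is a contraction, Gaussian comparison gives $\sqrt{m/p}\,e(y)\le\psi(\theta)$ for each value of $\Theta$. Taking the supremum over $\theta$ proves (d). □

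**Step 3: reordering the output.** For $s\in\mathcal S$ and $1\le j<J$, let $k_j=k_j(s)$ be the first $k$ at which $\Sigma_k$ has at least $\delta p$ eigenvalues that are at least $j/J$. Since $\Sigma_0=0$ and $\Sigma_T=I$, we have $1\le k_1\le\dots\le k_{J-1}\le T$.

**Lemma A6.** *Let $s$ correspond to the output $\sigma$. For large $p$ and each $j<J$, some short list at time $k_j$ contains at least $(j-1)m/J$ elements of $\sigma$.*

*Proof.* Write $k=k_j$. Let $\Lambda$ project onto the eigenvectors of $\Sigma_k$ with eigenvalue at least $j/J$, and put
$$
\Gamma'_{aa'}=\operatorname{tr}(Q_a^\top\Lambda Q_{a'})/\operatorname{tr}\Lambda .
$$
This matrix is positive semidefinite with unit diagonal. By (C2), $\Gamma'\preceq\Gamma/\delta\preceq(2/\delta)I$. Let $S$ be the $k\times K$ matrix with entries $S_{la}=s_{al}$. Then
$$
q:=\operatorname{tr}(S\Gamma'S^\top)=\operatorname{tr}(\Lambda\Sigma_k)/\operatorname{tr}\Lambda\in[j/J,1].
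$$
The matrix $z=U_kS\Gamma'$ satisfies
$$
m^{-1/2}\sum_{(i,a)\in\sigma}z_{ia}=q,\qquad
\sum_i\max_az_{ia}^2\le q,\qquad
\|S\Gamma'\|_F^2\le2/\delta. \tag{A.6}
$$
The first relation follows from the definition of $s$. For the second, apply $(\Gamma'x)_a^2\le x^\top\Gamma'x$ to each row $x$ of $U_kS$ and sum. The third follows from the bound on $\Gamma'$.

Choose $y\in\mathcal N_k$ within $\delta$ of $S\Gamma'$, and suppose its short list contains $fm$ elements of $\sigma$. The elements outside the list contribute at most $2\delta$ to the first sum in (A.6): at most $\delta$ from $U_ky$, and at most $\delta$ from $z-U_ky$. The elements inside have distinct image indices, so they contribute at most $\sqrt{fq}\le(f+q)/2$. Thus $f\ge q-4\delta\ge(j-1)/J$. □

By Lemma A6, we can successively choose disjoint sets $\tau^{(2)},\dots,\tau^{(J-1)}\subset\sigma$ of size $\lfloor m/J\rfloor$, with $\tau^{(j)}$ in a short list at time $k_j$. For large $m$, at most $3m/J$ elements of $\sigma$ remain.

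Put $\beta^{(j)}=\beta^{k_j}(\tau^{(j)})$, and let $\pi$ be the nearest-point map onto $\mathcal B/J$, which is 1-Lipschitz. Work on the event of Lemma A5. By (c) and (d), $\Phi(\beta^T(\tau^{(j)}))$ is within $2\delta$ of $\pi\Phi(\beta^{(j)})$. By (d), the remaining elements contribute a vector of norm at most $3C_0/J+\delta$. Hence (A.3) and (a) give
$$
\|V-Y(\omega)\|\le3C_0/J+2J\delta,\qquad
Y(\omega):=\nu(s)+\sum_{j=2}^{J-1}\pi\Phi(\beta^{(j)}), \tag{A.7}
$$
where $\omega=(s,\beta^{(2)},\dots,\beta^{(J-1)})$.

This $\omega$ belongs to the nonrandom set $\Omega$ defined by
$$
s\in\mathcal S,\qquad|\beta^{(j)}|\le C_0,\qquad\beta^{(j)}_{al}=0\ \text{ for }l>k_j(s).
$$

**Step 4: comparison with the control problem.** Fix a nonrandom $\omega\in\Omega$, and set $k_0=1$ and $k_J=T+1$. For $1\le j<J$, the eigenvectors of $\Sigma_{k_j-1}$ with eigenvalue at least $j/J$ span a space of dimension less than $\delta p$. Let $\Lambda'$ project onto the orthogonal complement of the sum of these spaces. Then $\operatorname{tr}(I-\Lambda')\le p/J^2$.

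Define
$$
A_j=\Lambda'\Sigma_{k_j-1}\Lambda',\qquad
\Delta_j=p^{-1/2}\Lambda'\sum_{k_{j-1}\le l<k_j}M_lg_l,
$$
and let $\mathcal G_j$ be generated by the seed, $H$, and $(g_l)_{l<k_j}$. The $A_j$ increase from $0$ to $\Lambda'$, and $A_j\preceq(j/J)I$.

Put $d_0=d_1=0$ and $d_j=\pi\Phi(\beta^{(j)})$ for $2\le j<J$. The vector $d_j$ involves only $\theta_1,\dots,\theta_{k_j}$, so it is $\mathcal G_j$-measurable. Lemma A2 therefore applies, and its endpoint is $Y(\omega)-(I-\Lambda')\nu(s)$. Take $t=1/J$ there. Since $\nu(s)\sim N(0,I/p)$, we also have $\|(I-\Lambda')\nu(s)\|\le2/J$ except with probability $e^{-p/(2J^2)}$. Thus
$$
\mathrm P\{F(Y(\omega))>\operatorname{val}(F)+4/J\}\le2e^{-\delta p/2}. \tag{A.8}
$$

In the norm $|s|+\sum_j|\beta^{(j)}|$, the set $\Omega$ lies in a ball of radius $\sqrt K+JC_0$ and dimension at most $JKT$. It contains a $\delta$-net of size $\exp\{O(KT\ln(2K))\}$, with a constant depending only on $J$ and $\gamma$. For small $c$, a union bound in (A.8) over this net has probability at most $2e^{-\delta p/4}$.

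On the event in Lemma A5(a), the map $\omega\mapsto Y(\omega)$ is 2-Lipschitz. Together with (A.7), this shows that
$$
F(V)\le\operatorname{val}(F)+(3C_0+8)/J
$$
outside an event of probability at most $e^{-c'p}+2e^{-\delta p/4}$. Take $J\ge(3C_0+8)/\varepsilon$ and decrease $c$ if necessary. No choice above depended on $F$ or on the pipeline. This proves (i).

**Step 5: attainment.** Form $m$ disjoint groups of $N$ images, and let $m'=\lfloor m/J^3\rfloor$. Start from $x_0=0$.

At stage $j=0,\dots,J-1$, let $d_j$ maximize (A.1) at the current partial sum $x_j$. By Maurey's lemma, there are $J^2$ templates whose vectors $b(\theta)$ average to within $2\kappa_p/J$ of $Jd_j$. A finite net of $\mathcal B$ makes this choice measurable. Apply each of the corresponding rules to $m'$ unused groups, and add their contribution to obtain $x_{j+1}$. A stage costs at most $(J^2+1)K$ queries.

The templates depend only on groups used earlier. By Lemma A3,
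$$
x_{j+1}=x_j+d_j+\zeta_j+e_j,\qquad\|e_j\|\le2\kappa_p/J^2+o_P(1),
$$
where, given the earlier stages, $\zeta_j$ has the law of $W_{1/J}$. By concentration,
$$
F_{j+1}(x_{j+1})\ge F_j(x_j)-2\kappa_p/J^2-o_P(1).
$$
Fewer than $J^3$ groups remain. Taking the first image of each changes the sum by $o_P(1)$. Lemma A1 now gives $F(V)\ge\operatorname{val}(F)-3\kappa_p/J-o_P(1)$, which proves (ii). □

### A.3. Proofs of Theorems 2–4

**Proof of Theorem 2.** In (4), $v'\ge1/2$ whenever $v\le1/(16\kappa^2)$. Therefore
$$
\min\{t/2,\,1/(16\kappa^2)\}\le v_\mu(t)\le t. \tag{A.9}
$$
Write $x^\perp=x-\langle r,x\rangle r$. For $\ell\ge0$, let $F^\ell(x)=\langle r,x\rangle-\ell\|x^\perp\|$, which is $\sqrt{1+\ell^2}$-Lipschitz. We claim that
$$
\operatorname{val}(F^\ell)\to\sup_\mu\Big\{\int_0^1\mu\,dt-\ell\sqrt{v_\mu(1)}\Big\}. \tag{A.10}
$$
By (A.9), this limit is negative for $\ell>\lambda$ and positive for $0\le\ell<\lambda$. Also, $F^\ell(V)>0$ exactly when $\rho>\ell/\sqrt{1+\ell^2}$. Thus (A.10) and Theorem 1 imply part (i). If $\lambda=0$, any fixed selection attains the limit.

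For the upper bound in (A.10), (C3) and Gaussian comparison give $\psi(\pm r)\le\kappa_0+o(1)$. At a cost of $o(1)$, it is therefore enough to bound controls with $\|b_t\|\le\kappa$ and $\mu(t):=|\langle b_t,r\rangle|\le\kappa_0$. Put $Y_t=W_t+\int_0^tb_s\,ds$. Itô's formula gives
$$
\|Y_t^\perp\|^2=\int_0^t\big(1-1/p+2\langle Y_s^\perp,b_s\rangle\big)\,ds+\mathcal M_t,
$$
where $\mathcal M$ is a martingale with $\mathrm E\sup_t\mathcal M_t^2=O(1/p)$.

Solve (4) pathwise for this $\mu$. Whenever $\|Y_t^\perp\|^2<v_\mu(t)$, we have $1+2\langle Y_t^\perp,b_t\rangle\ge v_\mu'(t)$. Integrating from the last time at which $\|Y_t^\perp\|^2\ge v_\mu(t)$ gives
$$
\|Y_1^\perp\|^2\ge v_\mu(1)-1/p-2\sup_t|\mathcal M_t|.
$$
Together with $\langle r,Y_1\rangle\le\int_0^1\mu\,dt+|\langle r,W_1\rangle|$, this proves the upper bound. With $\kappa_0=\kappa$, the argument does not use (C3) and is uniform in $r$. This gives (iii).

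For the lower bound, fix a nonrandom $\mu$, and put $\chi=\sqrt{\kappa^2-\mu^2}$. By (A.9), $\chi/\sqrt{v_\mu}$ is integrable, so the linear equation
$$
dZ_t=-\chi(t)v_\mu(t)^{-1/2}Z_t\,dt+dW_t,\qquad Z_0=0,
$$
has a solution. Comparing its variance equation with (4) shows that $Z_t\sim N(0,v_\mu(t)I/p)$.

The drift $b_t=\mu(t)r-\chi(t)v_\mu(t)^{-1/2}Z_t$ has the law of $\mu(t)r+\chi(t)W_1$, and it produces the endpoint $r\int_0^1\mu\,dt+Z_1$. Replace $b_t$ by its nearest point in $\mathcal B$. By Lemma A4 and dominated convergence, the endpoint changes by $o(1)$ in mean. This proves (A.10).

It remains to prove (ii). Let $\kappa_0=\kappa$. For $R_0>0$, put
$$
a(t)=\int_0^t\mu\,ds,\qquad R(t)^2=(R_0-a(t))^2+v_\mu(t).
$$
The sine of the angle between $(a(1),\sqrt{v_\mu(1)})$ and $(1,0)$ is $\inf_{R_0>0}R(1)/R_0$. By Cauchy–Schwarz,
$$
(R^2)'=1-2\mu(R_0-a)-2\chi\sqrt{v_\mu}\ge1-2\kappa R. \tag{A.11}
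$$
Hence $R$ is bounded below by the solution of (A.11) with equality.

That solution is attainable. Given it, define $a$ by $a'=\kappa(R_0-a)/R$ and $a(0)=0$, and put $v=R^2-(R_0-a)^2$. Then $v'=1-2\kappa v/R$, so $v\ge0$. It follows that $\mu=a'$ lies in $[0,\kappa]$ and that $v=v_\mu$.

For this solution, $z=2\kappa R$ satisfies $zz'=4\gamma(1-z)$. Writing $z_0=z(0)$ and $z_1=z(1)$, we have shown that
$$
\sqrt{1-\rho_*(\gamma,\gamma)^2}=\inf_{z_0>0}z_1/z_0 .
$$
The ratio is at least one for $z_0\le1$. For $z_0>1$, we have $1<z_1<z_0$ and
$$
z_0-z_1+\ln\frac{z_0-1}{z_1-1}=4\gamma. \tag{A.12}
$$
The ratio tends to one as $z_0\downarrow1$ and as $z_0\to\infty$, so its minimum is interior. There $dz_1/dz_0=z_1/z_0$. By (A.12), this means $z_0^2/(z_0-1)=z_1^2/(z_1-1)$, or equivalently $(z_0-1)(z_1-1)=1$.

Write $z_0=1+e^\alpha$ and $z_1=1+e^{-\alpha}$. The ratio is then $e^{-\alpha}$, and (A.12) becomes $\alpha+\sinh\alpha=2\gamma$. □

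**Proof of Theorem 3.** Let $v$ solve $v'=1+2\kappa\sqrt v$ with $v(0)=0$. Then $z=2\kappa\sqrt v$ satisfies $z-\ln(1+z)=4\gamma t$, so $v(1)=R_*^2$.

For any control in (3), put $Y_t=W_t+\int_0^tb_s\,ds$. The function $\bar v(t)=\mathrm E\|Y_t\|^2$ satisfies $\bar v'\le1+2\kappa_p\sqrt{\bar v}$. Separating variables gives $\bar v(1)\le R_*^2+o(1)$.

Conversely, the linear feedback $b_t=\kappa Y_t/\sqrt{v(t)}$ gives $Y_t\sim N(0,v(t)I/p)$, and $b_t$ has the law of $\kappa W_1$. Project it onto $\mathcal B$ and apply Lemma A4 with $\mu=0$. Thus $\operatorname{val}(\|\cdot\|)\to R_*$, and Theorem 1 gives the first assertion.

For the second, let $\epsilon_i$ be independent signs and put $V'=m^{-1/2}\sum_{(i,a)\in\sigma}\epsilon_iQ_aX_i$. The half averages are positive multiples of $V+V'$ and $V-V'$. Let $\Xi$ be the Gram matrix of the selected aligned images. Concentration and a union bound over all selections give $\|\Xi\|_{\rm op}=O_P(1)$. Its diagonal entries are uniformly $1+o_P(1)$, because $\ln n=o(p)$.

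Given the images and $\sigma$, the variable $\|V'\|^2$ has mean $\operatorname{tr}\Xi/m$ and variance at most $2\|\Xi\|_{\rm op}^2/m$. The second moment of $\langle V,V'\rangle$ is at most $\|\Xi\|_{\rm op}^2/m$. Hence $\|V'\|^2\to1$ and $\langle V,V'\rangle\to0$ in probability, and the assertion follows. □

**Proof of Theorem 4.** For $0<t<1$, a white-noise image has correlation at least $t$ with $r$ with probability $(1-t^2)^{p/2}e^{o(p)}$. A union bound gives the upper bound.

For the lower bound, we truncate the second moment, as Venkataramanan and Tatikonda (2017) do, and then use concentration, as in Frieze (1990). Fix $0<t<\sqrt{1-e^{-2\gamma}}$ and let
$$
A=\{x:\langle r,x\rangle\ge t\|x\|,\ \|x\|\ge1/2\},\qquad e^{-D}=\mathrm P(W_1\in A).
$$
For large $p$, $D\le m\ln(n/m)$. Identify selections with $m$-element sets $S\subset[n]$. For $I\subset S$, put $q=|I|/m$ and
$$
f_I=e^D\,\mathrm P\{V(S)\in A\mid X_i,\ i\in I\}.
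$$
This variable does not depend on the choice of $S\supset I$.

Nelson's (1973) inequality states that $\|\mathrm E[f(Z)\mid Z']\|_{1+\eta}\le\|f(Z)\|_{1+q\eta}$ for $\eta>0$, when $Z,Z'$ are jointly Gaussian standard vectors with cross-covariance $\sqrt q$ times the identity. It gives $\mathrm Ef_I^{1+\eta}\le e^{qD\eta(1+\eta)}$. With $u=2\sqrt{D(m+1)}=o(p)$ and $\eta=u/(2D)$, we obtain
$$
\mathrm P\{f_I>e^{qD+u}\mid V(S)\in A\}=\mathrm E\big[f_I\mathbf 1\{f_I>e^{qD+u}\}\big]\le e^{D\eta^2-\eta u}\le2^{-m-1}.
$$

Call $S$ good if $V(S)\in A$ and $f_I\le e^{D|I|/m+u}$ for every $I\subset S$. The number $\mathcal Z$ of good sets has $\mathrm E\mathcal Z\ge\binom nme^{-D}/2$. If $|S\cap S'|=j$, then
$$
\mathrm P\{V(S')\in A\mid S\text{ is good}\}\le e^{-D+u}(n/m)^j.
$$
The fraction of sets $S'$ with this overlap is at most $\binom mj(m/n)^j$. Summing over $j$ gives $\mathrm E\mathcal Z^2\le2^{m+1}e^u(\mathrm E\mathcal Z)^2$. Hence $\mathrm P(\mathcal Z>0)\ge e^{-o(p)}$.

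The function $\min_S\operatorname{dist}(V(S),A)$ is 1-Lipschitz in the images and vanishes with probability at least $e^{-o(p)}$. By concentration, its mean is $o(1)$. Since $A$ is bounded away from the origin, some selection has correlation at least $t-o_P(1)$. □
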